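# Top-k Selection under the Random Walk Ranking: Tight Sample Complexity for Arbitrary Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of the best $\kappa$ of $K$ options from noisy pairwise comparisons, where "best" refers to the random walk ranking of an arbitrary, possibly cyclic, preference matrix. Busa-Fekete et al. (2013) introduced this problem and left its sample complexity open. We show that the cost is linear in $K$, with no assumption on transitivity, irreducibility or conditioning. For accuracy $\Delta$ and confidence $1-\delta$, the worst-case sample complexity is $\Theta\big(K(\kappa\Delta)^{-2}\log(\kappa/\delta)\big)$. We also give a racing algorithm with an explicit gap-dependent bound that holds for every matrix. For $\kappa\le K/2$, this bound is optimal up to logarithmic factors for every positive score vector whose median is at least a constant fraction of its mean. It contains a term without counterpart in value-based racing, which is governed by the $3/2$-norm of the scores.

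## 1. Introduction

Suppose that $\kappa$ out of $K$ options are to be chosen, and that the only available information comes from noisy comparisons between pairs. If the preferences may be cyclic, a ranking procedure is needed to say which options are best. Busa-Fekete et al. (2013) proposed racing algorithms for three such procedures: Copeland's ranking, the sum of expectations, and the random walk (RW) ranking. They bounded the sample complexity of the first two. For the third, their confidence intervals involve the group inverse of an estimated Markov chain, and they left the analysis open.

The RW ranking is harder to analyze for a clear reason. The other two scores depend on a single row of the preference matrix, whereas the RW scores $v_1,\dots,v_K$ form an eigenvector. Each depends on all $\binom K2$ pairs, and rare upsets can change it substantially. Existing guarantees for this spectral ranking assume that the matrix follows the Bradley–Terry–Luce (BTL) model. Without a model, one might expect a cost that is quadratic in $K$ and grows with a condition number.

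We show that neither is the case.

**Worst case.** For every preference matrix, $O\big(K(\kappa\Delta)^{-2}\log(\kappa/\delta)\big)$ comparisons suffice to select the top $\kappa$ options to accuracy $\Delta$ (Theorem 1). This is optimal up to an absolute constant for $\kappa\le K/4$ and $\Delta\le1/(10\kappa)$. Non-adaptive sampling is worse by a factor of order at least $K/\kappa$ (Theorem 3).

**Dependence on the gaps.** Let $\epsilon_i$ be the relative gap of option $i$ from the selection boundary, and let $\epsilon=\min_i\epsilon_i$. The cost of exact selection is governed by

$$H=\underbrace{\sum_{i=1}^K\frac{1+Kv_i}{\epsilon_i^2}}_{H_1}+\underbrace{\frac{K}{\epsilon^2}\Big(\sum_{i=1}^K v_i^{3/2}\Big)^2}_{H_2}. \tag{1}$$

On every matrix, our racing algorithm takes $\tilde O(H/m^2)$ comparisons (Theorem 2). Here $m\le 1$ is an explicit function of the scores. It equals $1$ for $\kappa=1$. It is of order $1$ whenever $\kappa\le K/2$ and the median score is of order $1/K$, and for every positive score vector of this kind, $\Omega(H)$ comparisons are necessary (Theorem 4).

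The term $H_1$ says that strong options are expensive to evaluate, because their scores depend on rare defeats. The term $H_2$ says that a close race between two options forces accurate learning about other options, however far from the boundary these may be.

Section 2 fixes the setting. Section 3 presents the racing algorithm and Section 4 its sampling strategies. Lower bounds follow in Section 5. Section 6 treats special cases and the PageRank normalization, and Section 7 discusses related work. All proofs are in the appendix.

## 2. Problem Setting and Terminology

### 2.1. Pairwise Preferences

We identify the options with $[K]=\{1,\dots,K\}$. A comparison of $i$ with $j$ is won by $i$ with probability $y_{i,j}$, independently of the past. Ties are resolved by a fair coin, as is a comparison of an option with itself. The only assumption on $\mathbf Y=[y_{i,j}]$ is reciprocity:

$$y_{i,j}+y_{j,i}=1\quad\text{for all } i,j .$$

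Throughout, $1\le\kappa<K$ and $\delta\le1/10$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

### 2.2. Random Walk Ranking

The RW scores form the probability vector $\mathbf v$ that satisfies

$$v_i=\frac{w_i}{\ell_i},\qquad\text{where}\quad w_i=\sum_j y_{i,j}v_j,\quad \ell_i=\sum_j y_{j,i}. \tag{2}$$

Thus $w_i$ is the probability that $i$ beats an opponent drawn from $\mathbf v$, and $\ell_i/K$ is the probability that it loses to a uniform opponent. The vector $\mathbf v$ exists and is unique by Lemma 1 below.

Equation (2) says that $\mathbf v$ is the right eigenvector, for eigenvalue 1, of the matrix $[y_{i,j}/\ell_i]$ of Busa-Fekete et al. (2013). It is also the fair-bets vector (Daniels, 1969; Moon & Pullman, 1970) and the target of Rank Centrality (Negahban et al., 2017). The column-stochastic normalization $[y_{i,j}/\ell_j]$ used by PageRank has eigenvector $\mathbf w$ instead. We treat it in Section 6.2.

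For the analysis, we number the options so that $v_1\ge\dots\ge v_K$, and write $v(J)=\sum_{j\in J}v_j$. We use two notions of correctness, both required for every $\mathbf Y$.

- An algorithm is *$(\Delta,\delta)$-PAC* if, with probability at least $1-\delta$, it returns $\kappa$ options whose scores all exceed $v_\kappa-\Delta$. This is exact selection when $v_\kappa-v_{\kappa+1}\ge\Delta$.
- An algorithm is *$\delta$-correct* if the probability that it stops with a $\kappa$-set of non-maximal total score is at most $\delta$.

### 2.3. Complexity Parameters

When $v_\kappa>v_{\kappa+1}$, the relative gaps are

$$\epsilon_i=1-\frac{v_{\kappa+1}}{v_i}\quad(i\le\kappa),\qquad \epsilon_i=1-\frac{v_i}{v_\kappa}\quad(i>\kappa),$$

so that $\epsilon=\epsilon_\kappa=\epsilon_{\kappa+1}$. We also put

$$\Lambda=\Big(\sum_i v_i^{3/2}\Big)^2,\qquad m(x)=\sum_j\min(v_j,x),\qquad m=m(v_\kappa).$$

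Then $H_2=K\Lambda/\epsilon^2$, $\Lambda\le v_1$, and $\kappa v_\kappa\le m\le1$. The function $m(\cdot)$ is continuous, nondecreasing and concave.

## 3. Racing Algorithm

Algorithm 1, the random walk race (RWR), does not estimate the entries of $\mathbf Y$. It estimates the numerator and the denominator in (2) directly, and only for the set $A$ of options that are still racing.

The denominator is obtained by waiting for defeats against uniform opponents. The numerator is harder, since it refers to the unknown $\mathbf v$. It is supplied by the subroutine Wins, which estimates $Zw_i$ to within $\eta$. The unknown factor $Z\in[1,2]$ is common to all options and does not affect their order.

> **Algorithm 1** RWR$(\kappa,\delta)$
>
> 1. Run Pilot (Procedure 2). Set $A=[K]$ and $B=\emptyset$.
> 2. For $t=1,2,\dots$, as long as $A\neq\emptyset$, carry out lines 3–7.
> 3. Set $\eta=2^{-t}$, $\delta_t=\delta/(6Kt^2)$ and $(\bar w_i)_{i\in A}=\text{Wins}(A,\eta,\delta_t)$.
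> 4. For each $i\in A$, set $\alpha_i=\eta/(\bar w_i+2\eta)$. Compare $i$ with uniform opponents until it has lost $n=\lceil3\alpha_i^{-2}\log(2/\delta_t)\rceil$ times. Let $\bar r_i$ be the number of these comparisons divided by $Kn$.
> 5. Give each $i\in A$ the interval $[(\bar w_i-4\eta)\bar r_i,\ (\bar w_i+4\eta)\bar r_i]$.
> 6. Let $\kappa'=\kappa-|B|$. Select each option whose interval lies strictly above at least $|A|-\kappa'$ of the intervals. Discard each option whose interval lies strictly below at least $\kappa'$ of them.
> 7. Add the selected options to $B$. Remove the selected and the discarded options from $A$.
> 8. Return $B$.

## 4. Sampling Strategies

### 4.1. The Winner Stays

In the *winner-stays chain*, a champion is compared with a uniformly random challenger, and the winner becomes the champion. We let challengers arrive at the times of a simulated Poisson process of rate $K$. The chain then jumps from $i$ to $j$ at rate $y_{j,i}$, and one unit of time costs $K$ comparisons on average. Its balance equations are (2).

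Reciprocity forces this chain to mix, whatever the preferences are.

**Lemma 1.** *Consider a continuous-time Markov chain on a subset of $[K]$ whose generator $Q$ satisfies $Q_{i,j}\ge y_{j,i}$ for $i\ne j$. It has a unique stationary distribution $\pi$. From any start, its law at time $t$ is within $e^{-t}$ of $\pi$ in total variation. Moreover, for every real function $g$,*

$$\mathcal E(g):=\langle g,-Qg\rangle_\pi\ \ge\ \frac14\sum_{i,j}\min(\pi_i,\pi_j)(g_i-g_j)^2. \tag{3}$$

Reciprocity also keeps the denominators in (2) large.

**Lemma 2.** *If $x>0$ and $x\ge v_i$, then $1/\ell_i\le 2x/m(x)$. Moreover, $\sum_i1/\ell_i\le2(1+\log K)$.*

Inequality (3) is much stronger than a bound on the mixing time, because it controls every scale of scores separately. It leads to the following concentration result, which takes the place of a condition number.

**Lemma 3.** *Run the winner-stays chain from stationarity for time $T$, and let $\mu(J)$ be the fraction of time it spends in $J\subseteq[K]$. If $x>0$ and $v(J)\le x$, then for all $s>0$,*

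$$\mathbf P\Big(\big|\sqrt{\mu(J)}-\sqrt{v(J)}\big|>s\sqrt x\Big)\le2\exp\big(-T\,m(x)\,s^2/12\big).$$

**Theorem 1.** *Let $0<\Delta\le1/\kappa$. Run the winner-stays chain for a burn-in time $\log(2/\delta)$ and then for time $T=C(\kappa\Delta)^{-2}\log(2\kappa/\delta)$. Return the $\kappa$ options that were champion longest after the burn-in. For a sufficiently large absolute constant $C$, this algorithm is $(\Delta,\delta)$-PAC. Its expected number of comparisons is*

$$O\Big(\frac{K}{\kappa^2\Delta^2}\log\frac\kappa\delta\Big).$$

### 4.2. Separating the Heavy Options

The champions of the chain could serve as opponents for estimating $w_i$. By (3), accuracy $\eta$ would then cost about $Kv_1/\eta^2$ comparisons, because a few options with long reigns slow the chain down. We need to replace $v_1$ by $\Lambda$, which can be much smaller. The first step is to identify those options.

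> **Procedure 2** Pilot
>
> 1. Run the chain for a burn-in time $\log(9/\delta)$. Record the occupation fractions $\mu_i$ over a further time $2400\log(18K/\delta)$.
> 2. Sort the options by decreasing $\mu_i$. Let $G$ be the longest, possibly empty, prefix with $\mu(G)\le1/32$, and let $h$ be the next option.
> 3. Set $p=2\mu_h$ and $\rho=\sum_{i\in G\cup\{h\}}\mu_i^{3/2}$.

**Lemma 4.** *With probability at least $1-\delta/3$, Pilot takes $O(K\log(K/\delta))$ comparisons and the following hold.*

1. *For $i\in G$, we have $\mu_i/2\le v_i\le2\mu_i$ and $1/\ell_i\le8v_i$.*
2. *$v(G)\le1/16$ and $\sum_{i\in G}1/\ell_i\le1/2$.*
3. *$v_j\le p$ for all $j\notin G$, $\ p\le2^{11}\rho^2$, and $\rho^2\le8\Lambda$.*

On this event, we define $Z=1/(1-v(G))\in[1,2]$.

### 4.3. Estimating the Winning Probabilities

We observe the chain only while it is outside $G$, where it mixes quickly. The scores on $G$ are then reconstructed by iterating (2) with unbiased estimates. By Lemma 4, this iteration is a contraction.

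Two random variables are needed.

- For a nonnegative vector $\mathbf x$ with sum $|\mathbf x|>0$, compare $i$ with an opponent drawn from $\mathbf x/|\mathbf x|$. Let $W_i(\mathbf x)$ be $|\mathbf x|$ if $i$ wins and $0$ otherwise. Its mean is $\sum_jy_{i,j}x_j$.
- Let $R_i$ be the time until $i$ first loses to uniform challengers arriving at rate $K$. It is exponential with mean $1/\ell_i$, and costs $K/\ell_i$ comparisons on average.

> **Procedure 3** Wins$(A,\eta,\delta')$
>
> Set $\xi=\eta/1000$. Perform $\lceil8\log(1/\delta')\rceil$ independent runs of lines 1–3, and return the coordinatewise median of their outputs.
>
> 1. Start the chain outside $G$, with a clock that pauses while the champion is in $G$. Skip the first $\log(1/\xi^2)$ clock units. For $j\notin G$, let $x_j$ be the fraction of the next $p/\xi^2$ clock units spent at $j$. Set $x_i=0$ for $i\in G$.
> 2. Repeat $\lceil4\log(1/\xi)\rceil$ times: simultaneously for all $i\in G$, replace $x_i$ by the average of $n_i=\lceil\rho\sqrt{\mu_i}/\xi^2\rceil$ copies of $W_i(\mathbf x)R_i$, with all factors drawn independently.
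> 3. For each $i\in A$, output the average of $\lceil\xi^{-2}\rceil$ independent copies of $W_i(\mathbf x)$.
>
> A run is aborted, with output $0$, once it has used $C\big(|A|\xi^{-2}+K(1+\rho^2\xi^{-2})\log(1/\xi)\big)$ comparisons.

The allocation $n_i\propto\sqrt{\mu_i}$ balances a variance of order $v_i^2$ against a cost of order $Kv_i$ per copy. This is where the exponent $3/2$ comes from.

**Lemma 5.** *Suppose that the event of Lemma 4 holds, and let $\eta,\delta'\le1/2$. If the constant in Procedure 3 is large enough, then each $i\in A$ satisfies $|\bar w_i-Zw_i|\le\eta$ with probability at least $1-\delta'$. The number of comparisons is*

$$O\Big(\big(|A|\eta^{-2}+K(1+\Lambda\eta^{-2})\log(1/\eta)\big)\log(1/\delta')\Big).$$

We can now bound the sample complexity of the race.

**Theorem 2.** *RWR is $\delta$-correct. For every $\mathbf Y$ with $v_\kappa>v_{\kappa+1}$, with probability at least $1-\delta$ it returns the top $\kappa$ options after*

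$$O\Big(\frac{H}{m^2}\,L^2\log\frac{KL}{\delta}\Big)\ \text{ comparisons, where } L=\log\frac{2K}{m\epsilon}.$$

## 5. Lower Bounds

Theorem 1 is optimal, including its logarithmic factor.

**Theorem 3.** *Let $\kappa\le K/4$ and $0<\Delta\le1/(10\kappa)$. For every $(\Delta,\delta)$-PAC algorithm, there is a matrix with $v_\kappa-v_{\kappa+1}>\Delta$ on which its expected number of comparisons is at least*

$$c\,\frac{K}{\kappa^2\Delta^2}\log\frac\kappa\delta .$$

*If the algorithm fixes its comparisons in advance, it needs at least $cK^2\kappa^{-3}\Delta^{-2}\log(\kappa/\delta)$ of them.*

We next turn to individual score vectors. Fix $\beta\in(0,1/2]$, and call $\mathbf v$ *$\beta$-spread* if it is positive and $v_{\lceil K/2\rceil}\ge\beta/K$. This places no bound on the ratio between the largest and the smallest score. If also $\kappa\le K/2$, then $m\ge\beta/2$.

Every positive $\mathbf v$ is the score vector of the BTL matrix $b_{i,j}=v_i/(v_i+v_j)$. We call a matrix with scores $\mathbf v$ *$\beta$-regular* if $\beta b_{i,j}\le y_{i,j}\le b_{i,j}/\beta$ for all $i,j$. Regular matrices may be cyclic.

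**Theorem 4.** *For every $\beta$ there is a $c_\beta>0$ with the following property. Let $K\ge16$ and $\kappa\le K/2$, and let $\mathbf v$ be $\beta$-spread with $v_\kappa>v_{\kappa+1}$. Then the expected number of comparisons of any $\delta$-correct algorithm is*

*(a) at least $c_\beta H_1$ on every $\beta$-regular matrix with scores $\mathbf v$;*

*(b) at least $c_\beta H$ on some matrix with scores $\mathbf v$.*

*The bounds hold with an additional factor $\log(1/\delta)$ when $H_1\ge K/c_\beta$ and $H\ge K/c_\beta$, respectively.*

For every such score vector, Theorems 2 and 4 thus give sample complexity $\tilde\Theta(H)$ over the matrices with these scores, with constants depending only on $\beta$.

The term $H_2$ can dominate. Suppose that $v_1=1/2$, that all other scores are of order $1/K$, and that only two options are close to the boundary. Then $H_1$ is of order $K+\epsilon^{-2}$, whereas $H_2$ is of order $K\epsilon^{-2}$.

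## 6. Special Cases and a Variant

### 6.1. Bounded Probabilities and Single Winners

Suppose that all entries of $\mathbf Y$ lie in $[\gamma,1-\gamma]$ for a fixed $\gamma>0$. By (2), all scores lie in $[\gamma/K,1/(\gamma K)]$. Hence $\mathbf v$ is $\beta$-spread and $\mathbf Y$ is $\beta$-regular for $\beta=\gamma^2/2$, and both $H$ and $H_1$ are of order $\sum_i\epsilon_i^{-2}$. For $K\ge16$ and $\kappa\le K/2$, RWR is therefore optimal up to logarithmic factors on *each individual matrix* of this kind.

For $\kappa=1$, we have $m=1$ and $H_2\le H_1$. So RWR finds the winner of any matrix with

$$\tilde O\Big(\sum_i\frac{1+Kv_i}{\epsilon_i^2}\Big)$$

comparisons. This is tight for every profile of score differences, up to halving them. Indeed, for any $\mathbf v$, the vector with entries $(v_i+1/K)/2$ is $1/2$-spread, and its value of $H_1$ is at least half that of $\mathbf v$.

Theorem 4 also shows what a model is worth. Take the BTL matrix with $v_1=1/4$, $v_2=(1-\epsilon)/4$ for small $\epsilon$, and all other scores equal. An algorithm that may assume the BTL model needs only $\tilde O(K+\epsilon^{-2})$ comparisons (Ren et al., 2020). On the same matrix, an algorithm that must be correct for all preferences needs $\Omega(K\epsilon^{-2})$.

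### 6.2. The PageRank Normalization

The stationary distribution of the column-stochastic matrix $[y_{i,j}/\ell_j]$ is $\mathbf w/|\mathbf w|$. To select by this ranking, omit line 4 of Algorithm 1 and use the intervals $[\bar w_i-\eta,\bar w_i+\eta]$.

Let $w_{(k)}$ be the $k$-th largest entry of $\mathbf w$. Put $\Delta_i=w_i-w_{(\kappa+1)}$ for the top $\kappa$ options and $\Delta_i=w_{(\kappa)}-w_i$ for the others. Assume that $\Delta_*=\min_i\Delta_i>0$.

**Theorem 5.** *With probability at least $1-\delta$, the modified race returns the top $\kappa$ options of the PageRank ranking after*

$$\tilde O\Big(\sum_i\Delta_i^{-2}+K\Lambda\Delta_*^{-2}\Big)$$

*comparisons. The second term cannot be dropped. For $\kappa=1$, $K\ge8$ and $0<\gamma\le1/2$, there is a matrix with $\sum_i\Delta_i^{-2}=O(K+\gamma^{-2})$ on which every algorithm that is $\delta$-correct for this ranking takes $\Omega(K\gamma^{-2}\log(1/\delta))$ comparisons in expectation.*

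Note that $|\mathbf w|=\sum_i\ell_iv_i\ge1/2$. A gap $D$ between the $\kappa$-th and $(\kappa+1)$-th stationary probabilities therefore costs at most $\tilde O(K/D^2)$ comparisons. No damping is needed.

## 7. Related Work

Racing goes back to Maron & Moore (1994), and our PAC criterion follows Kalyanakrishnan et al. (2012). The problem studied here is due to Busa-Fekete et al. (2013); see Bengs et al. (2021) for a survey. Their other two ranking procedures have since been studied in depth. Heckel et al. (2019) obtained nearly matching gap-dependent bounds for the sum of expectations, and Zoghi et al. (2015) treated Copeland winners. Saad et al. (2026) study the case in which a Condorcet winner exists. We know of no earlier sample complexity analysis for the RW ranking of an arbitrary matrix.

Under the BTL model, the RW scores are the model parameters. Their estimation from passive data is analyzed by Negahban et al. (2017), Chen et al. (2019) and Yang & Ma (2026), with bounds that depend on the ratio of the extreme scores. Adaptive algorithms for parametric models are given by Chen et al. (2018), Chierichetti et al. (2026) and Goldberger & Rudi (2026). Fotakis et al. (2022) simulate a comparison chain in order to sample from BTL weights. In these models, the order of two options can be learned by comparing just those two. This is false in our setting.

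The winner-stays chain defines the Markov solution of a tournament (Laslier, 1997). Finding this solution exactly and deterministically requires all $\binom K2$ queries in the worst case, even without noise (Maiti & Dey, arXiv:1611.06189).

Several of our tools are borrowed. The coupling in Lemma 1 is standard. The right side of (3) is, up to scaling, the Dirichlet form of the Metropolized independence sampler studied by Liu (1996). The passage from a Dirichlet form to concentration for a non-reversible chain follows Wu (2000). Observing a chain on a subset is classical (Meyer, 1989), and combining random walks with local balance equations is familiar from PageRank estimation (Lofgren et al., 2016). The lower bounds in Theorems 4 and 5 use the change-of-measure inequality of Kaufmann et al. (2016).

## 8. Conclusion and Future Work

Reciprocity alone makes the random walk ranking learnable with a number of comparisons linear in $K$. We determined the worst-case sample complexity up to a constant factor, and the gap-dependent complexity up to logarithmic factors for all spread score vectors.

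Our gap-dependent bounds need not match when the median score is much smaller than $1/K$, or when $\kappa>K/2$. The exact complexity of each score vector in these cases remains open. We have not optimized the constants or the logarithmic factors of RWR, nor evaluated it empirically.

## A. Proofs for Section 4.1

### A.1. Proof of Lemma 1

Run two independent copies of the chain until they meet. While they are at $i\ne j$, they meet at rate $Q_{i,j}+Q_{j,i}\ge1$. A finite chain has a stationary distribution, so this coupling gives uniqueness and the total variation bound.

By stationarity,

$$\mathcal E(g)=\frac12\sum_{i\ne j}\pi_iQ_{i,j}(g_i-g_j)^2=\frac14\sum_{i\ne j}(\pi_iQ_{i,j}+\pi_jQ_{j,i})(g_i-g_j)^2 .$$

Each coefficient $\pi_iQ_{i,j}+\pi_jQ_{j,i}$ is at least $\min(\pi_i,\pi_j)$. ∎

### A.2. Proof of Lemma 2

By reciprocity and (2),

$$m(x)\le\sum_j(xy_{j,i}+v_jy_{i,j})=(x+v_i)\ell_i\le2x\ell_i .$$

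For any set $J$ of $k$ options, $\sum_{i\in J}\ell_i\ge\sum_{i,j\in J}y_{j,i}=k^2/2$. So the $k$-th smallest $\ell_i$ is at least $k/2$, which gives the second claim. ∎

### A.3. Proof of Lemma 3

The stationary chain stays in the support of $\mathbf v$. We work on this support, and $\|\cdot\|$ denotes the norm of $L^2(\mathbf v)$.

*A functional inequality.* Let $\|g\|=1$. Put $u_i=\min(v_i,x)$, $M=m(x)$ and $\bar g=\sum_iu_ig_i/M$. We use (3) in two ways.

First, $\min(v_i,v_j)\ge u_iu_j/x$, and $u_i=v_i$ on $J$. Hence

$$4\mathcal E(g)\ge\frac{2M}{x}\sum_iu_i(g_i-\bar g)^2\ge\frac{2M}{x}\|(g-\bar g)\mathbf 1_J\|^2 .$$

Second, $\min(v_i,v_j)\ge v_iv_j\ge u_iv_j$. By Jensen's inequality,

$$4\mathcal E(g)\ge\sum_jv_j\sum_iu_i(g_i-g_j)^2\ge M\|g-\bar g\|^2\ge M(1-|\bar g|)^2 .$$

Together with $v(J)\le x$, these give

$$\big|\|g\mathbf 1_J\|-\sqrt{v(J)}\big|\le\|(g-\bar g)\mathbf 1_J\|+\big||\bar g|-1\big|\sqrt{v(J)}\le(\sqrt2+2)\sqrt{x\mathcal E(g)/M}.$$

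Since $(\sqrt2+2)^2<12$, we obtain

$$\mathcal E(g)\ge\psi(\|g\mathbf 1_J\|^2),\qquad\text{where}\quad\psi(z)=\frac{M}{12x}\big(\sqrt z-\sqrt{v(J)}\big)^2. \tag{4}$$

*Concentration.* The function $\psi$ is convex on $[0,\infty)$. Fix $z_0>0$ and let $\lambda=\psi'(z_0)$. By (4) and convexity, every $g$ of norm one satisfies

$$\langle g,(Q+\lambda\mathbf 1_J)g\rangle\le\sup_{z\ge0}\big(\lambda z-\psi(z)\big)=\lambda z_0-\psi(z_0)=:\omega .$$

Here $\mathbf 1_J$ acts by multiplication. For $f_t=e^{t(Q+\lambda\mathbf 1_J)}\mathbf 1$, it follows that $\frac{d}{dt}\|f_t\|^2\le2\omega\|f_t\|^2$. The Feynman–Kac formula now gives

$$\mathbb E\,e^{\lambda T\mu(J)}=\langle\mathbf 1,f_T\rangle\le e^{T\omega}.$$

By Markov's inequality, $\mathbf P(\lambda\mu(J)\ge\lambda z_0)\le e^{-T\psi(z_0)}$. Apply this with $\sqrt{z_0}=\sqrt{v(J)}\pm s\sqrt x$. If the lower value is not positive, the corresponding deviation is impossible. ∎

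### A.4. Proof of Theorem 1

Write $\theta=v_\kappa$. If $\theta<\Delta$, every answer is acceptable, so assume $\theta\ge\Delta$. By Lemma 1, we may treat the chain as stationary after the burn-in, at a cost of $\delta/2$ in probability.

Call $j$ *bad* if $v_j\le\theta-\Delta$. Starting from singletons, merge groups of bad options as long as some two groups have combined score at most $\theta-3\Delta/4$. This threshold is at least $\theta/4$, so at the end all groups but at most one have score above $\theta/8$. The bad options have total score at most $m$. Hence there are at most $1+8r$ groups, where $r=m/\theta\ge\kappa$.

Let $s=\Delta/(12\theta)$. Apply Lemma 3 to each $i\le\kappa$ with $x=v_i$, and to each group $J$ with $x=\theta$. If none of the deviations occurs, then

$$\mu_i\ge(1-s)^2\theta>\theta-\Delta/2,\qquad \mu(J)\le\theta-3\Delta/4+3s\theta=\theta-\Delta/2 .$$

In that case no bad option is returned.

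Since $\theta\le1/\kappa$, we have $m/\theta^2\ge r\kappa$. The probability of some deviation is therefore at most

$$20r\exp\Big(-\frac{T\Delta^2r\kappa}{1728}\Big)=20r\Big(\frac{\delta}{2\kappa}\Big)^{(C/1728)\,r/\kappa}.$$

For $C=4\cdot1728$, this is at most $\delta/2$ for all $r\ge\kappa$. The expected number of comparisons is $K(T+\log(2/\delta))$. ∎

## B. Proofs for Sections 4.2 and 4.3

### B.1. Proof of Lemma 4

Choose $x_0$ with $m(x_0)=1/2$. Apply Lemma 3 to each singleton with $x=\max(v_i,x_0)$ and $s=1/10$. Together with Lemma 1, this shows that with probability at least $1-2\delta/9$,

$$|\sqrt{\mu_i}-\sqrt{v_i}|\le\tfrac1{10}\sqrt{\max(v_i,x_0)}\quad\text{for all } i. \tag{5}$$

The number of comparisons is Poisson, and exceeds twice its mean with probability less than $\delta/9$. Assume from now on that (5) holds.

The options with $v_i>x_0$ have total score at least $1-m(x_0)=1/2$. Each of them has $\mu_i\ge0.81v_i>0.81x_0$. Their $\mu$-mass exceeds $1/32$, so they do not all lie in $G$. Hence $\mu_h\ge0.81x_0$, and

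$$\max(v_i,x_0)\le\max(\mu_i,\mu_h)/0.81\quad\text{for all }i .$$

For $j\notin G$, this gives $v_j\le p$.

For $i\in G\cup\{h\}$, it turns (5) into $|\sqrt{\mu_i}-\sqrt{v_i}|\le\sqrt{\mu_i}/9$. Thus $\mu_i/2\le v_i\le2\mu_i$ and $v_i\ge0.64x_0$. By concavity, $m(v_i)\ge1/4$, and Lemma 2 gives $1/\ell_i\le8v_i$. This proves item 1, and item 2 follows from $\mu(G)\le1/32$.

Finally, $\mu(G\cup\{h\})>1/32$ gives $\rho\ge\sqrt{\mu_h}/32$, and $\mu_i\le2v_i$ gives $\rho^2\le8\Lambda$. ∎

### B.2. Proof of Lemma 5

We first analyze a single run without the abort rule.

*Cost.* Let $S$ be the true duration of line 1, truncated at an arbitrary finite time. Count a lost comparison of the champion with itself as both a departure and an arrival. An option $i\in G$ then has arrivals at rate at most $1$, and departures at rate $\ell_i$ while it is champion. The chain starts outside $G$, so the departures from $i$ never outnumber the arrivals. By optional stopping, the expected time spent at $i$ is at most $\mathbb ES/\ell_i$.

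By Lemma 4, the expected time spent in $G$ is thus at most $\mathbb ES/2$. It follows that $\mathbb ES\le2(p/\xi^2+\log\xi^{-2})$, and monotone convergence removes the truncation. Line 1 costs $K\,\mathbb ES$ comparisons in expectation.

One iteration of line 2 has expected cost

$$\sum_{i\in G}n_i\Big(1+\frac K{\ell_i}\Big)\le\sum_{i\in G}\frac{2Kn_i}{\ell_i}\le32K\sum_{i\in G}\mu_in_i\le K+\frac{32K\rho^2}{\xi^2}.$$

Line 3 costs $|A|\lceil\xi^{-2}\rceil$. Since $p\le2^{11}\rho^2$, the abort threshold is at least ten times the expected total when its constant is large enough. A run is then aborted with probability at most $1/10$. The stated bound on the number of comparisons follows from $\rho^2\le8\Lambda$.

*Accuracy of line 1.* On the paused clock, the champion follows the chain censored to $[K]\setminus G$. This is a Markov chain with stationary distribution $\pi_j=Zv_j$. Its rate from $i$ to $j$ is $y_{j,i}$ plus a nonnegative contribution from excursions through $G$. Thus Lemma 1 applies.

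Since $\pi_j\le2p$, we have $\min(\pi_i,\pi_j)\ge\pi_i\pi_j/(2p)$, and (3) gives $\mathcal E(g)\ge\operatorname{Var}_\pi(g)/(4p)$. The semigroup therefore contracts centered functions in $L^2(\pi)$ by the factor $e^{-t/(4p)}$.

For $f\in[0,1]^K$, the stationary time average of $f$ over time $T=p/\xi^2$ then has variance at most $8p\operatorname{Var}_\pi(f)/T\le2\xi^2$. The burn-in leaves a total variation error of at most $\xi^2$. Writing $\|\cdot\|_2$ for the root mean square of a random variable, we get

$$\Big\|\sum_{j\notin G}(x_j-Zv_j)f_j\Big\|_2\le2\xi. \tag{6}$$

*Accuracy of line 2.* Let $\mathbf x^{(k)}$ be the vector after $k$ iterations, and define

$$e_k=\sup_{f\in[0,1]^K}\Big\|\sum_j(x^{(k)}_j-Zv_j)f_j\Big\|_2 .$$

Then $e_0\le2$, and taking $f=\mathbf 1$ gives $\big\||\mathbf x^{(k)}|\big\|_2\le2+e_k$. For $i\in G$, (2) implies

$$x_i^{(k+1)}-Zv_i=\frac1{\ell_i}\sum_jy_{i,j}(x_j^{(k)}-Zv_j)+\nu_i .$$

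Given $\mathbf x^{(k)}$, the noise terms $\nu_i$ are independent and centered. Their variances sum to at most

$$\sum_{i\in G}\frac{2|\mathbf x^{(k)}|^2}{\ell_i^2n_i}\le512\,|\mathbf x^{(k)}|^2\sum_{i\in G}\frac{\mu_i^2}{n_i}\le512\,\xi^2|\mathbf x^{(k)}|^2 .$$

Each row of $\mathbf Y$ is an admissible $f$. By (6), Minkowski's inequality and $\sum_{i\in G}1/\ell_i\le1/2$,

$$e_{k+1}\le2\xi+\tfrac12e_k+23\xi(2+e_k)\le\tfrac34e_k+48\xi .$$

After $\lceil4\log(1/\xi)\rceil$ iterations, $e_k\le200\xi$.

*Output.* Each output of line 3 differs from $Zw_i$ by at most $200\xi+\xi(2+200\xi)\le204\xi$ in root mean square. It is therefore off by more than $\eta=1000\xi$ with probability below $1/20$. Including aborts, a run fails for a given $i$ with probability less than $1/4$. By Hoeffding's inequality, the median fails with probability at most $\delta'$. ∎

### B.3. Proof of Theorem 2

In line 4, we have $\alpha_i\le1/2$, and each comparison is lost with probability $\ell_i/K$. The binomial Chernoff bounds give

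$$\mathbf P(|\ell_i\bar r_i-1|>\alpha_i)\le2e^{-n\alpha_i^2/3}\le\delta_t .$$

Since $\sum_tK\delta_t\le\delta/3$, the following holds with probability at least $1-\delta$: the event of Lemma 4 occurs, and in every round all $i\in A$ satisfy

$$|\bar w_i-Zw_i|\le\eta,\qquad|\ell_i\bar r_i-1|\le\alpha_i .$$

We work on this event.

*Correctness.* We have $|\bar w_i\bar r_i-Zv_i|\le(\eta+\bar w_i\alpha_i)/\ell_i\le2\eta/\ell_i$. The radius $4\eta\bar r_i$ of the interval lies between $2\eta/\ell_i$ and $6\eta/\ell_i$. So every interval contains $Zv_i$. By induction over the rounds, a selected option belongs to every optimal set and a discarded option belongs to none.

*Elimination times.* By Lemma 2, every point of the interval of $i$ is within

$$8\eta/\ell_i\le16\eta\max(v_i,v_\kappa)/m$$

of $Zv_i$. As $Z\ge1$, the intervals of $a\le\kappa$ and $b>\kappa$ are disjoint as soon as $1-v_b/v_a>32\eta/m$. Moreover, $1-v_b/v_a\ge\max(\epsilon_a,\epsilon_b)$.

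Hence option $i$ leaves no later than the first round with $\eta<m\epsilon_i/32$. All its rounds have $\eta\ge m\epsilon_i/64$, and there are $O(L)$ rounds in total.

*Cost.* We have $1/\alpha_i\le2w_i/\eta+3$ and $w_i^2/\ell_i\le v_i$. So line 4 spends

$$O\big((Kv_i\eta^{-2}+K/\ell_i)\log(1/\delta_t)\big)$$

comparisons on option $i$. Add the cost from Lemma 5, sum the geometric series over the rounds, and bound $\sum_i1/\ell_i$ by Lemma 2. The total is $O(\log(KL/\delta))$ times

$$\sum_i\frac{1+Kv_i}{m^2\epsilon_i^2}+\frac{K\Lambda L}{m^2\epsilon^2}+KL^2 .$$

Since $H\ge K$, the claim follows. ∎

## C. Proofs for Section 5

Let $N$ be the total number of comparisons, $N_{i,j}$ the number made on the pair $\{i,j\}$, and $N_i=\sum_{j\ne i}N_{i,j}$. We may assume $\mathbb EN<\infty$ on the matrices for which a lower bound is claimed. The Bernoulli relative entropy satisfies

$$\mathrm{kl}(y,y')\le\frac{(y-y')^2}{y'(1-y')}. \tag{7}$$

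### C.1. Proof of Theorem 3

*Construction.* Call $2\kappa$ options *contenders*, and the other $n=K-2\kappa\ge K/2$ options *outsiders*. Put $q=\kappa/(2n)\le1/4$ and $\gamma=5\kappa\Delta\le1/2$.

Split the contenders into $\kappa$ pairs. In pair $s$, an independent uniform sign $\sigma_s$ determines which member is strong and which is weak. A strong contender loses to each outsider with probability $q(1-\gamma)$, and a weak one with probability $q(1+\gamma)$. All other comparisons are fair.

By (2), a row that is entrywise at least as large as another has at least as large a score. So the strong contenders share the largest score, followed by the weak ones. All contenders have $w_i\ge1/2$, and $\ell_i=\kappa(3\mp\gamma)/2$ for strong and weak ones, respectively. Hence

$$v_\kappa-v_{\kappa+1}\ge\frac1\kappa\Big(\frac1{3-\gamma}-\frac1{3+\gamma}\Big)\ge\frac{2\gamma}{9\kappa}>\Delta .$$

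A PAC algorithm must therefore recover all the signs with probability at least $1-\delta$.

*Information gained.* The distribution of each comparison depends on at most one sign. So the signs remain independent given the final transcript. Let $e_s\le1/2$ be the smaller posterior probability of $\sigma_s$, and let $\lambda_s$ be the log-likelihood ratio of $\sigma_s=1$ against $\sigma_s=-1$. Then

$$\mathbb E[\sigma_s\lambda_s\mid\text{transcript}]=\phi(e_s),\qquad\text{where}\quad\phi(e)=(1-2e)\log\frac{1-e}{e}.$$

Let $N'$ count the comparisons that involve a contender. By (7), each of them adds at most $13q\gamma^2\le13\kappa\gamma^2/K$ to $\sum_s\sigma_s\lambda_s$ in conditional expectation. The other comparisons add nothing. The increments are bounded, so optional stopping gives

$$\mathbb E\sum_s\phi(e_s)\le\frac{13\kappa\gamma^2}{K}\,\mathbb EN' .$$

*Information needed.* The posterior probability of success is at most $\prod_s(1-e_s)\le\exp(-\sum_se_s)$. By Markov's inequality, it is at least $1-2\delta$ with probability at least $1/2$. In that case $\sum_se_s\le3\delta$. The function $\phi$ is nonnegative, convex and decreasing on $(0,1/2]$. Therefore

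$$\mathbb E\sum_s\phi(e_s)\ge\tfrac12\kappa\,\phi(3\delta/\kappa)\ge c\kappa\log(\kappa/\delta).$$

Thus $\mathbb EN'\ge cK\gamma^{-2}\log(\kappa/\delta)$ on average over the signs, and hence for some choice of them.

*Non-adaptive algorithms.* The bound on $\mathbb EN'$ holds for every placement of the contenders. For a design fixed in advance, a uniformly random placement gives $\mathbb EN'\le(4\kappa/K)\,\mathbb EN$. This proves the second claim. ∎

### C.2. Proof of Theorem 4

In this proof, $c$ and $C$ may depend on $\beta$.

Lemma 1 of Kaufmann et al. (2016) states that, for any event $E$ determined at an almost surely finite stopping time,

$$\sum_{i<j}\mathbb E_{\mathbf Y}[N_{i,j}]\,\mathrm{kl}(y_{i,j},y'_{i,j})\ge\mathrm{kl}\big(\mathbf P_{\mathbf Y}(E),\mathbf P_{\mathbf Y'}(E)\big).$$

Apply it to the run truncated after $n$ comparisons, with $E$ the event that $[\kappa]$ has been returned, and let $n\to\infty$. If $[\kappa]$ is the unique solution for $\mathbf Y$ and is not a solution for $\mathbf Y'$, we obtain

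$$\sum_{i<j}\mathbb E_{\mathbf Y}[N_{i,j}]\,\mathrm{kl}(y_{i,j},y'_{i,j})\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac12\log(1/\delta). \tag{8}$$

To construct $\mathbf Y'$, we prescribe its scores and then repair the balance equations. The repair is spread over the set

$$U=\{j:K/4<j\le\lceil K/2\rceil\}\setminus\{\kappa,\kappa+1\}.$$

We have $|U|\ge K/8$, and $\beta/K\le v_j\le4/K$ for all $j\in U$.

**Lemma 6.** *Let $\mathbf Y$ have scores $\mathbf v$, with $y_{k,j}\ge\beta b_{k,j}$ whenever $k\in U$ or $j\in U$. Let $\mathbf v/2\le\mathbf u\le2\mathbf v$, and define the imbalances*

$$d_k=\sum_j(u_jy_{k,j}-u_ky_{j,k}).$$

*Suppose that $|d_k|\le c\min(1,Kv_k)$ for all $k$, with $c$ sufficiently small. Then there is a preference matrix $\mathbf Y'$ with scores proportional to $\mathbf u$ such that*

$$\mathrm{kl}(y_{k,j},y'_{k,j})\le C\Big(\frac{d_k^2}{Kv_k}+\frac{d_j^2}{Kv_j}\Big)\quad\text{for all }k,j .$$

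*Proof.* Define

$$F_{k,j}=\frac{d_j\,\mathbb I\{k\in U\}-d_k\,\mathbb I\{j\in U\}}{|U|},\qquad y'_{k,j}=y_{k,j}+\frac{F_{k,j}}{u_k+u_j}.$$

The matrix $F$ is antisymmetric, so $\mathbf Y'$ is reciprocal. Since $\sum_jd_j=0$, we have $\sum_jF_{k,j}=-d_k$. The imbalance of $\mathbf u$ under $\mathbf Y'$ is therefore $d_k+\sum_jF_{k,j}=0$, as (2) requires.

Only pairs that meet $U$ are changed, so let $j\in U$. Then $\min(v_k,v_j)\ge(\beta/K)\min(1,Kv_k)$, and this minimum is at least $\beta/K$ if $k\in U$ as well. For small $c$, it follows that $|F_{k,j}|\le\beta\min(v_k,v_j)/4$. Hence

$$|y'_{k,j}-y_{k,j}|\le\frac{2|F_{k,j}|}{v_k+v_j}\le\tfrac12\min(y_{k,j},y_{j,k}).$$

So $y'_{k,j}\in(0,1)$ and $y'_{k,j}y'_{j,k}\ge\beta^2b_{k,j}b_{j,k}/4$. By (7), the divergence is at most $CF_{k,j}^2/(v_kv_j)$. The claim follows from $|U|\ge K/8$ and the lower bound $\beta/K$ on the scores in $U$. ∎

*Step 1: a linear bound.* Let $\mathbf Y$ be $\beta$-regular, so that all its entries are positive. We can make $[\kappa]$ wrong by changing only the comparisons of any single option $i$. If $i>\kappa$, let it always win. If $i\le\kappa$, let it always lose. The two matrices are indistinguishable as long as $N_i=0$, so $\mathbf P_{\mathbf Y}(N_i=0)\le2\delta$. Summing over $i$ gives

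$$\mathbb E_{\mathbf Y}N\ge2K/5. \tag{9}$$

*Step 2: the term $H_1$.* Let $\mathbf Y$ be $\beta$-regular, and let $a$ be an option whose gap $\epsilon_a$ is below a small constant. Put $u_a=(1+t)v_a$, where $t=-2\epsilon_a$ if $a\le\kappa$ and $t=2\epsilon_a$ otherwise. Keep all other scores. Then $[\kappa]$ is not optimal for $\mathbf u$.

For $k\ne a$, we have $d_k=tv_ay_{k,a}$, so $|d_k|\le|t|\min(v_a,v_k)/\beta$. Summing over $k$ gives $|d_a|\le|t|\min(1,Kv_a)/\beta$. Thus Lemma 6 applies, with

$$\frac{d_k^2}{Kv_k}\le\frac{C\epsilon_a^2}{K}\quad(k\ne a),\qquad\frac{d_a^2}{Kv_a}\le\frac{C\epsilon_a^2}{1+Kv_a}.$$

Inequality (8) now yields

$$\frac{1+Kv_a}{\epsilon_a^2}\log\frac1\delta\le C\Big(\mathbb E_{\mathbf Y}N_a+\frac{1+Kv_a}{K}\,\mathbb E_{\mathbf Y}N\Big).$$

Sum over these options $a$, using $\sum_aN_a\le2N$ and $\sum_a(1+Kv_a)\le2K$. The remaining options contribute at most $CK$ to $H_1$. Hence

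$$H_1\le C\Big(K+\frac{\mathbb E_{\mathbf Y}N}{\log(1/\delta)}\Big). \tag{10}$$

Together with (9), this proves (a), including the version with the factor $\log(1/\delta)$.

*Step 3: a matrix for the term $H_2$.* Put

$$I=\{i:v_i>\max(v_\kappa,4/K)\},\qquad\Lambda_I=\Big(\sum_{i\in I}v_i^{3/2}\Big)^2 .$$

Then $\Lambda\le2\Lambda_I+2\max(v_\kappa,4/K)$, and so

$$H_2\le2K\Lambda_I/\epsilon^2+8H_1. \tag{11}$$

Let $\gamma=\beta/32$ and $\zeta=2\epsilon/(\gamma\sqrt{\Lambda_I})$. If $I$ is empty or $\zeta$ exceeds a small constant, then $K\Lambda_I/\epsilon^2\le CK$. In that case, (b) follows from (9)–(11) applied to the BTL matrix. So assume that $\zeta$ is small. Then $\epsilon\le1/4$, and the option $a=\kappa+1$ has $v_a\ge\beta/(2K)$.

The sets $I$, $U$ and $\{\kappa,a\}$ are disjoint. We add to the BTL matrix a circulation that runs from $I$ to $a$, on to $U$, and back to $I$. For $i\in I$ and $j\in U$, set

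$$\Gamma_{a,i}=\gamma v_i,\qquad\Gamma_{j,a}=\frac{\gamma v(I)}{|U|},\qquad\Gamma_{i,j}=\frac{\gamma v_i}{|U|}.$$

Extend $\Gamma$ antisymmetrically, and by zero elsewhere. Define

$$y^*_{k,j}=\frac{v_k+\Gamma_{k,j}}{v_k+v_j}.$$

Then $v_jy^*_{k,j}-v_ky^*_{j,k}=\Gamma_{k,j}$, and every row of $\Gamma$ sums to zero. So $\mathbf v$ satisfies (2) for $\mathbf Y^*$.

On the modified pairs that meet $U$, we have $|\Gamma_{k,j}|\le\beta/(4K)\le\min(v_k,v_j)/2$. For $i\in I$, we have $y^*_{i,a}=(1-\gamma)b_{i,a}$ and $y^*_{a,i}\in[\gamma,1]$. Thus $\mathbf Y^*$ is a preference matrix with scores $\mathbf v$. All its entries other than the $y^*_{a,i}$, $i\in I$, lie between $b_{k,j}/2$ and $3b_{k,j}/2$.

*Step 4: the alternative to $\mathbf Y^*$.* Put $u_i=(1+\zeta\sqrt{v_i})v_i$ for $i\in I$ and $u_a=(1+t)v_a$, and keep all other scores. Choose $t$ so that $d_a=0$, that is,

$$t=\frac{\zeta\sum_{i\in I}v_i^{3/2}y^*_{a,i}}{v_a\sum_{j\ne a}y^*_{j,a}} .$$

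The denominator is at most $1$ by (2). Its terms with $j\in U$ show that it is at least $\beta/64$. Hence

$$2\epsilon=\gamma\zeta\sqrt{\Lambda_I}\le t\le C\zeta .$$

It follows that $u_a\ge(1+2\epsilon)(1-\epsilon)v_\kappa>u_\kappa$, so $[\kappa]$ is not optimal for $\mathbf u$.

For $k\ne a$, we have $v_jy^*_{k,j}\le\frac32\min(v_j,v_k)$ for all $j$. By (2), we also have $v_k\sum_jy^*_{j,k}\le\min(1,Kv_k)$. Therefore

$$|d_k|\le C\zeta\Big(\sum_{i\in I}\sqrt{v_i}\min(v_i,v_k)+v_k+\sqrt{v_k}\min(1,Kv_k)\Big)\le C\zeta\min(\sqrt{v_k},Kv_k).$$

The last step uses that $\sqrt{v_i}\min(v_i,v_k)$ is at most $v_i\sqrt{v_k}$ and also at most $v_k$.

Since $\zeta$ is small, Lemma 6 applies. It gives an alternative whose divergence from $\mathbf Y^*$ is at most $C\zeta^2/K$ on *every* pair. By (8),

$$\mathbb E_{\mathbf Y^*}N\ge c\,\frac{K}{\zeta^2}\log\frac1\delta\ge c\,\frac{K\Lambda_I}{\epsilon^2}\log\frac1\delta .$$

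Let $\bar N$ be the larger of the expected costs on the BTL matrix and on $\mathbf Y^*$. With (10) and (11), we obtain $H\le C(K+\bar N/\log(1/\delta))$. Together with (9), this proves (b), including the version with the factor $\log(1/\delta)$. ∎

## D. Proof of Theorem 5

*Upper bound.* As in Appendix B.3, with probability at least $1-\delta$ the event of Lemma 4 holds and all intervals contain $Zw_i$. Every point of the interval of $i$ is then within $2\eta$ of $Zw_i$. So option $i$ leaves no later than the first round with $\eta<\Delta_i/4$. Summing the cost in Lemma 5 over the rounds, and using $\sum_i\Delta_i^{-2}\ge K$, gives the bound.

*Lower bound.* Take four options $f,g,a,b$ and $n=K-4$ outsiders. For every outsider $j$, set

$$y_{a,f}=y_{b,g}=y_{a,j}=y_{b,j}=1,\qquad y_{j,f}=\frac{1-\gamma}{n},\qquad y_{j,g}=\frac{1+\gamma}{n}.$$

All remaining pairs are fair. Then $\ell_f=7/2-\gamma$, $\ell_g=7/2+\gamma$ and $\ell_a=\ell_b=3/2$.

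Let $V$ be the total score of the outsiders. From (2),

$$w_a-w_b=\frac{v_f-v_g}{2},\qquad v_a-v_b=\frac{v_f-v_g}{3},\qquad w_f-w_g=\frac{v_b-v_a}{2}+\frac{2\gamma V}{n}.$$

Substituting $w_f=\ell_fv_f$ and $w_g=\ell_gv_g$ gives $\frac{11}{3}(v_f-v_g)\ge\gamma(v_f+v_g)$.

Since $y_{f,k}+y_{g,k}\ge1/2$ for all $k$, we have $w_f+w_g\ge1/2$, and so $v_f+v_g\ge1/8$. Hence $w_a-w_b\ge\gamma/60$. Comparing rows shows that $w_a-w_k\ge v_f/2\ge1/32$ for all $k\notin\{a,b\}$. Thus $a$ is the PageRank winner, and $\sum_i\Delta_i^{-2}=O(K+\gamma^{-2})$.

By symmetry, replacing $\gamma$ with $-\gamma$ makes $b$ the winner. By (7), the divergence between the two matrices is $O(\gamma^2/K)$ on every pair. The change of measure (8), applied to the event that $a$ is returned, gives $\mathbb EN\ge cK\gamma^{-2}\log(1/\delta)$. ∎
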